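# A Short Proof of the Dimension Theorem for the Asymmetric Traveling Salesman Polytope with One Time Window and Triangular Delays

Claude

*Autonomous unpublished manuscript*

The feasible solutions of the asymmetric traveling salesman problem with time windows, in its open-path version, span a polytope $P_{TW}$. Ascheuer, Fischetti, and Grötschel found the dimension and a minimal equation system of $P_{TW}$ for complete digraphs on at least four nodes, when a single window is active and the delays obey the triangle inequality. They deduced that, already in this case, it is strongly $\mathcal{NP}$-complete to decide whether $P_{TW}$ has codimension one. We give a shorter, self-contained proof of these results. Validity, independence, and completeness of the equations are obtained together from one formula. No affinely independent points are constructed, and the dimension of the unconstrained traveling salesman polytope is not assumed known.

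**Keywords:** asymmetric traveling salesman problem; time windows; polytope dimension; minimal equation system

## 1. INTRODUCTION

An instance of the *asymmetric traveling salesman problem with time windows* (*ATSP-TW*) is given on a complete loopless digraph $G=(V,A)$, whose $n$ nodes are jobs for one machine. Job $i$ has a processing time $p_i\ge 0$ and must start within its *time window* $[r_i,d_i]$, where $0\le r_i\le d_i$. Passing from job $i$ to job $j$ takes a setup time $t_{ij}\ge0$, so the two starts are separated by at least the *delay* $\vartheta_{ij}:=p_i+t_{ij}$. The machine may wait. All data are integers, except that $d_i=+\infty$ is permitted. The window $[0,+\infty)$ is *relaxed*, and any other window is *active*. The delays are *triangular* if

$$\vartheta_{ij}\le\vartheta_{ik}+\vartheta_{kj}\qquad\text{for all distinct } i,j,k\in V. \tag{1.1}$$

In the open-path version, one minimizes a linear arc cost over the Hamiltonian paths that respect all windows. The convex hull of their incidence vectors is denoted by $P_{TW}$.

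With general windows, even the existence of such a path is strongly $\mathcal{NP}$-complete; see Savelsbergh [9]. Ascheuer, Fischetti, and Grötschel studied $P_{TW}$ in [1] and developed a branch-and-cut algorithm in [2]. For $n\ge4$, triangular delays, and one active window, they determined the dimension and a minimal equation system of $P_{TW}$ [1, Theorem 3.6]. They then showed that the question "$\dim(P_{TW})=|A|-1$?" is strongly $\mathcal{NP}$-complete for such instances [1, Theorem 3.7].

Their proof of the dimension theorem, the only one known to us, has four parts. One lemma shows that the equations are valid. A second shows that they are independent, by means of three constructions of auxiliary points. The dimension of the unconstrained ATSP polytope is then quoted, to handle the face of paths that start at the constrained node. Finally, further affinely independent vertices are added, in an order governed by spanning arborescences of an auxiliary graph.

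We replace these four parts by one short lemma and one evaluation. The lemma writes every valid equation, uniquely, in terms of $2n-1$ coefficients. At most four of them contribute on any Hamiltonian path, so the conditions for validity can be read off directly.

Several ingredients are borrowed. The equations, the auxiliary graph, the three kinds of test paths, and the plan of the hardness reduction are those of [1]. Finding a dimension by classifying the valid equations is the standard indirect method of polyhedral combinatorics. Our lemma is equivalent to the classical description of the affine hull of the ATSP polytope (see Grötschel and Padberg [7]). In dual form, this is the characterization by Gabovich [4] and Berenguer [3] of the cost matrices for which all tours have equal length; see also Gilmore et al. [6]. We prove the lemma by opening a tour at each of its arcs in turn. This is a familiar device for Hamiltonian path polytopes, and we use it in the spirit of Queyranne and Wang [8], who related undirected tours on $n$ nodes to paths on $n-1$ nodes. What is new here is the resulting proof for $P_{TW}$.

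Section 2 fixes notation and describes the feasible paths. Section 3 proves the dimension theorem and its consequence for complexity. Section 4 shows why the hypotheses are needed.

## 2. NOTATION AND FEASIBLE PATHS

We write $\delta^-(v)$ and $\delta^+(v)$ for the sets of arcs entering and leaving $v$. For $a\in\mathbb R^A$ and $B\subseteq A$, we put $a(B):=\sum_{(i,j)\in B}a_{ij}$. A path is written as a node sequence and identified with its incidence vector. Dots stand for remaining nodes, in any order.

A Hamiltonian path $(v_1,\dots,v_n)$ is *feasible* if the start times

$$s_1:=r_{v_1},\qquad s_k:=\max\{r_{v_k},\,s_{k-1}+\vartheta_{v_{k-1}v_k}\}\quad(k=2,\dots,n)$$

satisfy $s_k\le d_{v_k}$ for all $k$.

Equations $f_1(x)=0,\dots,f_q(x)=0$ form a *minimal equation system* for a nonempty polytope in $\mathbb R^A$ if $f_1,\dots,f_q$ are a basis of the space of affine functions that vanish on it. The polytope then has dimension $|A|-q$.

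Unless stated otherwise, we assume that $n\ge4$, that (1.1) holds, and that the windows of all nodes in $N:=V\setminus\{1\}$ are relaxed. Then node 1 starts at time $\max\{r_1,\ell\}$, where $\ell$ is the total delay along the path up to node 1. Hence a Hamiltonian path is feasible exactly when $\ell\le d_1$. In particular, every Hamiltonian path $(1,\dots)$ is feasible, and $P_{TW}\ne\emptyset$.

Following [1], we use these objects:

- $Q$ is the set of nodes $j\in N$ with $\vartheta_{j1}>d_1$, that is, those for which $(j,1,\dots)$ is infeasible.
- The undirected *feasibility graph* $G_F=(N,E)$ joins distinct nodes $i$ and $j$ when $\min\{\vartheta_{ij}+\vartheta_{j1},\ \vartheta_{ji}+\vartheta_{i1}\}\le d_1$, that is, when $(i,j,1,\dots)$ or $(j,i,1,\dots)$ is feasible. Its connected components are $S_1,\dots,S_m$.
- $\mu:=0$ if some feasible Hamiltonian path ends at node 1, and $\mu:=1$ otherwise.

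A Hamiltonian path that does not start at node 1 has the form $(i,\dots,j,1,\dots)$, where $i$ is its first node and $j$ is the predecessor of node 1. Here $i=j$ is allowed, and node 1 may be last. We have

$$(i,\dots,j,1,\dots)\text{ feasible}\ \Longrightarrow\ j\notin Q,\text{ and } i,j\text{ lie in the same component of }G_F. \tag{2.1}$$

Indeed, $\vartheta_{j1}\le\ell\le d_1$, and for $i\neq j$ inequality (1.1) gives $\vartheta_{ij}+\vartheta_{j1}\le\ell\le d_1$.

## 3. POLYHEDRAL ANALYSIS

Define the affine functions

$$y_j(x):=x(\delta^-(j))+x_{j1}-1\quad(j\in N),\qquad z(x):=x(\delta^+(1))-1.$$

In this notation, the equations of [1] are

$$x_{j1}=0\qquad\text{for all } j\in Q, \tag{3.1}$$

$$z(x)=0\qquad\text{if }\mu=1, \tag{3.2}$$

$$\sum_{j\in S_h}y_j(x)=0\qquad\text{for } h=1,\dots,m. \tag{3.3}$$

Each of the functions $x_{j1}$, $y_j$ ($j\in N$), and $z$ vanishes on all Hamiltonian paths $(1,\dots)$. We first show that they are a basis of the affine functions with this property.

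**Lemma (3.4).** *An affine function $f$ on $\mathbb R^A$ that vanishes on all Hamiltonian paths $(1,\dots)$ has a unique representation*

$$f(x)=\sum_{j\in N}\alpha_jx_{j1}+\sum_{j\in N}\beta_jy_j(x)+\gamma z(x). \tag{3.5}$$

**Proof.** Write $f(x)=ax-a_0$. Both sides of (3.5) vanish on a path $(1,\dots)$, so they coincide exactly when their linear parts do, that is, when

$$a_{ij}=\beta_j,\qquad a_{1j}=\beta_j+\gamma,\qquad a_{j1}=\alpha_j+\beta_j\qquad(i,j\in N,\ i\ne j).$$

This system has at most one solution. It has one if the difference $a_{1j}-a_{ij}$ takes the same value $\gamma$ for all distinct $i,j\in N$.

Let $C$ be any directed cycle with node set $N$. Exchanging an arc $(i,j)\in C$ for $(1,j)$ turns $C$ into a Hamiltonian path $(1,\dots)$. Hence

$$a_{1j}-a_{ij}=a_0-a(C)\qquad\text{for all }(i,j)\in C.$$

Summing over the $n-1$ arcs of $C$ gives $a(\delta^+(1))-a(C)=(n-1)(a_0-a(C))$. As $n>2$, this determines $a(C)$ independently of $C$. Every arc inside $N$ lies on such a cycle, so all the differences are equal. ∎

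**Theorem (3.6)** (Ascheuer, Fischetti, and Grötschel [1]). *Let $n\ge4$, let the delays be triangular, and let all windows other than that of node 1 be relaxed. Then (3.1)–(3.3) is a minimal equation system for $P_{TW}$, and*

$$\dim(P_{TW})=|A|-(|Q|+m+\mu).$$

**Proof.** By the lemma, every affine function vanishing on $P_{TW}$ has the form (3.5). Let $f$ be any function of that form. It vanishes on the paths $(1,\dots)$. On a Hamiltonian path $P=(i,\dots,j,1,\dots)$, node $i$ has indegree 0, all other nodes have indegree 1, and the arc entering node 1 is $(j,1)$. Therefore

$$f(P)=\alpha_j+\beta_j-\beta_i-\begin{cases}\gamma,&\text{if $P$ ends at node 1,}\\ 0,&\text{otherwise.}\end{cases} \tag{3.7}$$

We claim that $f$ vanishes on $P_{TW}$ if and only if

(a) $\alpha_j=0$ for all $j\in N\setminus Q$,

(b) $\beta$ is constant on each $S_h$, and

(c) $\gamma=0$ in case $\mu=0$.

These conditions are sufficient by (2.1) and (3.7). Conversely, let $f$ vanish on $P_{TW}$. We apply (3.7) to three kinds of feasible paths. The first two do not end at node 1, because $n\ge 4$.

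- For $j\in N\setminus Q$, a path $(j,1,\dots)$ gives $\alpha_j=0$. This is (a).
- For an edge of $G_F$, name its ends $i,j$ so that $(i,j,1,\dots)$ is feasible. Then $\alpha_j=0$ by (2.1) and (a), and so $\beta_i=\beta_j$. This gives (b).
- If $\mu=0$, take a feasible path $(i,\dots,j,1)$. Then $\alpha_j+\beta_j-\beta_i=0$ by (2.1), (a), and (b), and so $\gamma=0$. This is (c).

By the claim, the affine functions vanishing on $P_{TW}$ are exactly the linear combinations of the $|Q|+\mu+m$ left-hand sides of (3.1)–(3.3). These left-hand sides are linearly independent, since the representation (3.5) is unique. ∎

We turn to the decision problem considered in [1].

**PROBLEM "DIMENSION":**

**INSTANCE:** An ATSP-TW instance with triangular delays and arbitrary windows.

**QUESTION:** Does $P_{TW}$ have dimension $|A|-1$?

**Theorem (3.8)** (cf. [1, Theorem 3.7]). *DIMENSION is strongly $\mathcal{NP}$-complete. It remains so when only one window is active and all delays are 1 or 2.*

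**Proof.** The polytope lies in the hyperplane $x(A)=n-1$. Thus the answer is "yes" exactly when there are $|A|$ affinely independent feasible Hamiltonian paths. Such a list can be checked in polynomial time, so the problem is in $\mathcal{NP}$.

It is $\mathcal{NP}$-complete to decide whether an undirected graph has a Hamiltonian path [5, Problem GT39]. Let $H$ be a graph on a node set $N$ with $|N|\ge3$. Add a new node 1, so that $n=|N|+1$. Put $p_i:=0$ for all $i$, and

$$t_{ij}:=\begin{cases}1,&\text{if $ij$ is an edge of $H$ or } 1\in\{i,j\},\\ 2,&\text{otherwise.}\end{cases}$$

Give node 1 the window $[0,n-1]$ and relax all other windows. The delays are 1 or 2, so (1.1) holds, and all finite data are at most $n$.

For distinct $i,j\in N$, we have $\vartheta_{ij}+\vartheta_{j1}\le3\le d_1$. Hence $Q=\emptyset$ and $m=1$, and Theorem (3.6) gives $\dim(P_{TW})=|A|-1-\mu$. A Hamiltonian path ending at node 1 is feasible exactly when all of its $n-1$ arcs have delay 1, that is, when deleting node 1 leaves a Hamiltonian path of $H$. So $\dim(P_{TW})=|A|-1$ if and only if $H$ has a Hamiltonian path. ∎

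## 4. CONCLUSIONS

With a single active window, the paths starting at the constrained node reduce any valid equation to the form (3.5). Such an equation sees only three features of a Hamiltonian path: its first node, the predecessor of node 1, and whether node 1 is last. For $n\ge4$ and triangular delays, these features account for the three families of equations found in [1].

Both hypotheses are also made in [1], and neither can be dropped from the dimension formula.

For $n=3$, let $d_1=2$ and $\vartheta_{32}=2$, with all other delays equal to 1. The formula gives dimension 5. However, there are only five feasible paths, so the dimension is at most 4.

For nontriangular delays, let $n=5$, $d_1=0$, and $\vartheta_{23}=\vartheta_{34}=\vartheta_{41}=0$, with all other delays equal to 1. Then $|Q|+m+\mu=3+3+1=7$. The feasible paths that do not start at node 1 are those beginning with $(4,1)$, $(3,4,1)$, or $(2,3,4,1)$. Lemma (3.4) and formula (3.7) do not depend on (1.1). They show that the nine coefficients in (3.5) are subject only to $\alpha_4=0$ and $\beta_2=\beta_3=\beta_4$. The codimension is therefore 6, not 7.
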